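# An Interior Dual Least 2-Norm Algorithm with a Cost-Independent Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variant of Setiono's interior dual algorithm is given for the least 2-norm solution of a solvable linear program with $m$ independent equations and $n>m$ nonnegative variables. In exact real arithmetic it reaches relative error $\delta$ in $O(\sqrt{n(n-m)}\log(n\kappa/\delta))$ Newton steps, where $\kappa$ is the circuit imbalance of the constraint matrix. The bound is independent of the cost and the right-hand side. No interior point, boundedness, nondegeneracy or knowledge of $\kappa$ is needed. For integer data the exact solution is found in $O(\sqrt{nL_1L_2})$ Newton steps, where $L_1$ is the encoding length of the constraints and $L_2$ that of the whole program.

## 1 Introduction

Suppose that the linear program

$$\min_x\ cx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{1}$$

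is solvable, and let $\bar x$ be its solution of least 2-norm. By [Mangasarian & Meyer, 1979; Mangasarian, 1984] there is an $\bar\epsilon>0$ such that $\bar x$ solves

$$\min_x\ cx+\frac\epsilon2xx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{2}$$

for every $\epsilon\in(0,\bar\epsilon]$. The IDLN algorithm of [Setiono, 1990] adds a logarithmic penalty to the dual of (2), which gives

$$\frac12\|A^Tu+v-c\|^2-\epsilon bu-\gamma\sum_j\log v_j, \tag{3}$$

and takes one Newton step for each pair $(\epsilon,\gamma)$.

Theorem 16 of that report assumes a bounded dual feasible region and a well-centered start. It gives linear convergence to $\bar x$, with ratio $1-\Theta(1/\sqrt n)$, from the first index $\bar\imath$ at which $\epsilon\le\bar\epsilon$. Its rule for decreasing $\epsilon$ needs at least a constant times $\sqrt n\log(\epsilon^0/\bar\epsilon)$ steps to get there. This delay is unbounded even for fixed $A$ and $b$. For example, the constraint $x_1+x_2+x_3=1$ with $c=(0,s,1)$ and $0<s<1$ forces $\bar\epsilon\le s$.

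[Tseng, 1993] proves linear convergence for a related penalty method. Other methods for $\bar x$ appear in [Pinar, 1997], [Zhao & Li, 2002] and [Kanzow et al, 2003]. The $O(\sqrt nL_2)$ bound for quadratic programs [Monteiro & Adler, 1989] grows linearly with the number of digits of $c$. So do the bounds of the faster linear programming methods of [Lee & Sidford, 2019] and [Jiang et al, 2026].

Bounds that do not depend on $c$ go back to [Tardos, 1986]. Layered least squares methods solve (1) in $O(n^{3.5}\log(n\kappa))$ iterations [Vavasis & Ye, 1996], later reduced to $O(n^{2.5}\log n\log(n\kappa))$ [Dadush, Huiberts et al, 2020]. The result closest to ours is the inner loop of [Dadush, Natura & Végh, 2020]. It finds some optimal solution for the exact cost and a slightly perturbed right-hand side by up to $n$ approximate solves. When $m$ and $n-m$ are both of order $n$, this amounts to $n^{3/2}$ Newton steps up to logarithms. Tardos's theorem has also been extended to quadratic programs that include (2) [Granot & Skorin-Kapov, 1990; Cui et al, 2026].

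We keep the Newton step of IDLN and change the way it is steered. Put $\Lambda=\log(n\kappa/\delta)$, and let $L$ be the logarithmic range of the costs, defined in (7). We prove that $\|x^i-\bar x\|\le\delta\|\bar x\|$ after

$$O\Big(\sqrt{n\Lambda\,\min\{(n-m)\Lambda,\ \Lambda+L\}}\Big) \tag{4}$$

Newton steps. The first term of the minimum gives $O(n\Lambda)$, so the exponent $3/2$ falls to $1$. The second replaces the usual $\sqrt n\,(\Lambda+L)$ by $\sqrt{n\Lambda(\Lambda+L)}$, which grows only as the square root of $L$. To our knowledge both bounds are new, even when (1) has a unique solution.

Our counts are of Newton steps, and rank-based methods may need fewer when $m$ or $n-m$ is very small. Our bound for reaching $\bar x$ exactly also involves its smallest positive component. It therefore does not replace the exact methods above, or strongly polynomial bounds such as the one reported in [arXiv:2612.15390].

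The proof combines two known ideas. One is the removal of small variables, justified by circuit proximity as in [Tardos, 1986] and [Hochbaum & Shanthikumar, 1990]. The other is the Cauchy–Schwarz estimate of the length of a central path by the growth of its barrier [Nesterov & Nemirovski, 2008]. We hold each small variable at its current positive value. This preserves centrality, so no restart is needed, and a single bounded potential pays for all scales of $c$.

Section 2 states the algorithm and Section 3 proves (4). Section 4 treats integer data, and Section 5 is a summary.

Inner products are written by juxtaposition, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones, and $V=\operatorname{diag}(v)$. The matrix $A_J$ consists of the columns of $A$ indexed by $J$.

## 2 The IDLN Algorithm with Freezing (IDLNF)

**Assumption 1** *The program (1) is solvable, the $m\times n$ matrix $A$ has rank $m<n$, and $b\ne0$.*

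Only solvability is a real restriction. Dependent rows can be deleted, the case $m=n$ is a linear system, and $b=0$ gives $\bar x=0$. Note that $n\ge2$.

Replace $(u,v)$ by $\sqrt\gamma\,(u,v)$ in (3) and divide by $\gamma$. Up to a constant the result is

$$\frac12\|B^Tu+v-q\|^2-\beta u-\sum_j\log v_j,$$

with $B=A$, $q=c/\sqrt\gamma$ and $\beta=\epsilon b/\sqrt\gamma$. We shall also use this function with other matrices $B$, always with $\beta\in\operatorname{range}B$.

Let $(u^+,v^+)$ be the result of a full Newton step from a point with $v>0$, and put $p^+=B^Tu^++v^+-q$. The Newton equations read

$$Bp^+=\beta,\quad p^+-v^++q\in\operatorname{range}B^T,\quad v^+=V(e+d),\quad Vp^+=e-d. \tag{5}$$

Equivalently, $p^+$ minimizes $\frac12p(I+V^2)p+(q-2v)p$ subject to $Bp=\beta$. Hence $p^+$, $v^+$ and $d$ are unique and affine in $q$, even if $B$ has dependent rows. By a *Newton step from a pair $(p,v)$* we mean (5) with $\beta=Bp$.

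A pair $(p,v)$ is *centered for $(B,q)$* if

$$v>0,\qquad p-v+q\in\operatorname{range}B^T,\qquad\|e-Vp\|\le0.01. \tag{6}$$

In particular $0.99\le p_jv_j\le1.01$. Condition (6) is preserved when a column of $B$ is deleted together with the corresponding components of $p$, $v$ and $q$.

Suppose that $(p,v)$ is centered for $(B,th)$, where $t\ge0$ and $h\notin\operatorname{range}B^T$. An *advance* chooses $t^+>t$ so that the Newton step with $q=t^+h$ has $\|d\|=0.1$. It takes that step and replaces $t$ by $t^+$. Lemma 5 shows that this is well defined.

**Algorithm IDLNF**

- **Initialization**

  1. Set $x:=A^T(AA^T)^{-1}b$, $R:=\|x\|$ and $\eta:=1/(10n)$.
  2. Choose $\epsilon_{min}\in[0,\bar\epsilon]$. The choice $\epsilon_{min}=0$ is always allowed.

- **Stage.** Set $\sigma:=\eta/R$ and $\mu:=\epsilon_{min}/\sigma$.

  1. *Start.* Set $B:=[A,\ \sigma b-Ae]$, $h:=(0,\dots,0,1)$, $p:=v:=e\in\mathbb R^{n+1}$ and $t:=0$. Advance until $p_{n+1}\le\eta^5$. Set $\lambda:=p_{n+1}$ and delete the last components of $p$ and $v$.

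  2. *Cost.* Set $J:=\{1,\dots,n\}$ and $t:=0$. Repeat the following, always with $B=A_J$ and $h=c_J$.

     (a) *Freeze* every $j\in J$ with $p_j<\eta^5$: set $y_j:=p_j$, remove $j$ from $J$, and delete $p_j$ and $v_j$.

     (b) If $c_J\in\operatorname{range}A_J^T$ (which includes $J=\emptyset$), or if $t\mu=1$, go to Step 3.

     (c) Advance. If $\mu>0$ and this would give $t^+>1/\mu$, use $t^+=1/\mu$ instead.

  3. *Norm.* Set $q:=tc_J$ and $S:=1$. Until $S\ge\eta^{-3}$, multiply $p,v,q,S$ by $\phi:=(1+1/(20\sqrt n))^{1/2}$ and take a Newton step. Then set
  $$y_J:=p/S,\qquad x:=\frac{y-\lambda e}{(1-\lambda)\sigma}.$$

  4. *Refinement.* Let $K:=\{j\mid x_j>\eta R\}$. If $A_Kw=b$ is solvable, pad its least 2-norm solution with zeros. Replace $x$ by this vector if the two are within distance $\eta R$.

  5. Set $\eta:=\eta^2$ and begin a new stage.

- **Safeguard.** If an advance in Step 1 or 2 gives $\|p\|>4\sqrt n$ or $\|v\|_\infty>\eta^{-6}$, go directly to Step 5.

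We write $x^i$ for the vector $x$ held just before Newton step $i+1$.

**Remark 2** *In terms of (3), Step 2 uses $\gamma=t^{-2}$ and $\epsilon=\sigma/t$, and Step 3 decreases $\gamma$ with $\epsilon$ fixed. Each Newton step factors one matrix $B(I+V^2)^{-1}B^T$, as in IDLN. An advance needs two right-hand sides and one scalar quadratic equation. The range test in Step 2(b) uses the same factorization. Step 4 adds one least squares problem per stage.*

**Remark 3** *We have $Ax^i=b$ for all $i$, since Steps 2 and 3 produce $Ay=(1-\lambda)\sigma b+\lambda Ae$. Squaring $\eta$ is the usual substitute for an unknown condition number [Vavasis & Ye, 1996]. Step 4 is a termination test of the kind studied in [Ye, 1992].*

## 3 Convergence of IDLNF

A *circuit* of $A$ is a nonzero vector of $\ker A$ with minimal support. The *circuit imbalance* $\kappa\ge1$ is the largest ratio $|g_j/g_k|$ between nonzero components of a circuit $g$.

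We use the conformal decomposition theorem [Rockafellar, 1969]: every $a\in\ker A$ is a sum of circuits $g$ such that $g_ja_j>0$ whenever $g_j\ne0$.

Let $\omega$ be the smallest nonzero value of $|cg|/\|g\|$ over all circuits, and let

$$L:=\min\Big\{\log\frac{\|c\|}{\omega},\ \log\Big(1+\frac{\|c\|}{\epsilon_{min}R}\Big)\Big\}. \tag{7}$$

The second term is $+\infty$ when $\epsilon_{min}=0$. We take $L:=0$ if $cg=0$ for every circuit. Finally, define

$$\psi(p):=\frac12\|p\|^2-\sum_j\log p_j\ \ge0.$$

The plan is to show first that every advance raises $\psi$, and that the rise is large when $t$ grows by a small factor. Freezing keeps $\psi$ bounded, and this limits the length of a stage. A proximity lemma then shows that freezing moves the least 2-norm solution very little.

We start with the quadratic convergence of the Newton step, in a form close to [Setiono, 1990, Lemma 9].

**Lemma 4** *Let $v>0$, $B\tilde p=\beta$ and $\tilde p-v+q\in\operatorname{range}B^T$. Then the step (5) satisfies $\|d\|\le\|e-V\tilde p\|$. Whenever $\|d\|\le0.1$, the pair $(p^+,v^+)$ is centered for $(B,q)$.*

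**Proof**
Put $r=e-V\tilde p$, so that $V(p^+-\tilde p)=r-d$. The vector $p^+-\tilde p$ lies in $\ker B$, and $p^+-\tilde p-Vd$ lies in $\operatorname{range}B^T$. Hence
$$(r-d)d=\|p^+-\tilde p\|^2\ge0,$$
which gives $\|d\|\le\|r\|$. If $\|d\|\le0.1$, then $v^+>0$, and (6) follows from $1-v_j^+p_j^+=d_j^2$. □

**Lemma 5** *Let $(p,v)$ be centered for $(B,th)$ with $t\ge0$. Suppose that the projection of $h$ on $\ker B$ has norm $\pi>0$. Then the advance is well defined, and the Newton step for any $t'\in[t,t^+]$ gives a pair centered for $(B,t'h)$. Moreover,*

$$(t^+-t)\pi\|v\|_\infty\ge0.09,\qquad t^+\pi\le\|p^+-v^+\|, \tag{8}$$

$$hp^+<hp,\qquad p^+\ge0.88\,p, \tag{9}$$

$$\psi(p^+)-\psi(p)\ge\frac1{400}\cdot\frac{t^+}{t^+-t}. \tag{10}$$

**Proof**
Let $P$ be the projector on $\ker B$, and let $d(t')$ be the vector $d$ for $q=t'h$. Lemma 4 with $\tilde p=p-(t'-t)Ph$ gives
$$\|d(t')\|\le0.01+(t'-t)\pi\|v\|_\infty\qquad(t'\ge t).$$

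The affine function $d(t')$ is not constant. Otherwise $p^+$ and $v^+$ would be constant too, and (5) would give $h\in\operatorname{range}B^T$. So exactly one $t^+>t$ has $\|d(t^+)\|=0.1$, and $\|d(t')\|\le0.1$ on $[t,t^+]$. This proves the opening assertions and the first part of (8). The second part follows from $P(p^+-v^++t^+h)=0$.

Now put $r=e-Vp$, $\Delta=p^+-p\in\ker B$ and $s_j=\Delta_j/p_j$. Then $V\Delta=r-d$ and $s_j=(r_j-d_j)/(1-r_j)$. Therefore
$$0.089\le\|s\|\le0.112,$$
and $p^+\ge0.88p$.

Subtract the range condition in (6) from that in (5), and take the inner product with $\Delta$. We obtain

$$-(t^+-t)\,h\Delta=\|\Delta\|^2+d(d-r)\ge0.009. \tag{11}$$

This completes (9).

By (6) we also have $p\Delta=v\Delta-t\,h\Delta$, where $v\Delta=\sum_j(1-r_j)s_j$. Since $s_j-\log(1+s_j)\ge0.45s_j^2$ for $|s_j|\le0.112$,

$$\begin{aligned}
\psi(p^+)-\psi(p)&\ge p\Delta-\sum_j\log(1+s_j)\\
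&\ge-t\,h\Delta-rs+0.45\|s\|^2\\
&\ge\frac{0.009\,t}{t^+-t}+0.089\,(0.45\cdot0.089-0.01)\qquad\text{(by (11))}\\
&\ge\frac1{400}\Big(\frac t{t^+-t}+1\Big).
\end{aligned}$$

This is (10). □

The next lemma bounds the work of a stage. It holds whether or not $\eta$ is small enough for the stage to succeed.

**Lemma 6** *Let $\ell=\log(1/\eta)$. Every pair produced by a Newton step of the stage is centered, and the number of these steps is*
$$O\Big(\sqrt{n\ell\,\min\{(n-m)\ell,\ \ell+L\}}\Big).$$

**Proof**
The first pair of Step 1 is centered. The vector $(\sigma\bar x,0)-e$ lies in $\ker B$ and has inner product $-1$ with $h$, so Lemma 5 applies throughout Step 1. Deleting the last column leaves a pair centered for $(A,0)$. Freezing and advancing preserve centrality in Step 2.

Call an advance *regular* if it is not shortened in Step 2(c) and does not trigger the safeguard. In each of Steps 1 and 2, only the last advance can fail to be regular.

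In Step 1 use $\psi(p)$ as a potential. In Step 2 use $\psi(y)$, where $y_J:=p$ and the other components of $y$ are the frozen values. Freezing does not change this potential.

After a regular advance, every component, frozen or not, is at least $0.99\eta^6$. Since $\ell\ge\log20$, the potential is then at most
$$8.5\,n+(n+1)(6\ell+0.011)\le12\,n\ell.$$

Take any $N$ regular advances with $t>0$, all in Step 1 or all in Step 2. Let $T$ be the sum of their values of $\log(t^+/t)$. Since $\log(t^+/t)\ge(t^+-t)/t^+$, (10) gives
$$1\le20\sqrt{\big(\psi(p^+)-\psi(p)\big)\log(t^+/t)}$$
for each of them. Summing and applying the Cauchy–Schwarz inequality, we get

$$N\le20\sqrt{12\,n\ell\,T}. \tag{12}$$

To bound $T$, note that (8), the safeguard and $\eta\le1/(10n)$ imply

$$\eta^7\le t^+\pi\le\eta^{-7} \tag{13}$$

for every regular advance.

In Step 1, $\pi$ is constant. By (13) the regular advances after the first have $T\le14\ell$. Thus Step 1 takes $O(\sqrt n\,\ell)$ steps.

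For Step 2 we give two estimates.

1. Regard $\ker A_J$ as a subspace of $\mathbb R^n$. It can only shrink, and it is nonzero at every advance. The advances therefore form at most $n-m$ runs, on each of which this subspace, and hence $\pi$, is constant. Omit the first advance of each run. By (13) the remaining regular advances have $T\le14(n-m)\ell$. By (12) the total number of advances is $O(\sqrt{n(n-m)}\,\ell)$.

2. The space $\ker A_J$ is spanned by circuits of $A$, so $\omega\le\pi\le\|c\|$ at every advance. Also $t^+\le1/\mu$ if $\mu>0$. By (13), all regular advances thus have
$$\frac{\eta^7}{\|c\|}\le t^+\le\min\Big\{\frac{\eta^{-7}}\omega,\ \frac\eta{\epsilon_{min}R}\Big\}.$$
Omitting only the first advance gives $T\le14\ell+L$. The total number of advances is $O(\sqrt{n\ell(\ell+L)})$.

In Step 3, multiplication by $\phi$ preserves the range condition, and
$$\|e-\phi^2Vp\|\le0.01\phi^2+(\phi^2-1)\sqrt n<0.1.$$
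By Lemma 4 one Newton step restores (6). Step 3 ends after $O(\sqrt n\,\ell)$ steps. □

We turn to the error caused by freezing. Fix $\mu\ge0$ and an index set $F$. Call $z\ge0$ *$F$-optimal* if it solves

$$\min_{z'}\ cz'+\frac\mu2\|z'\|^2\quad\text{s.t.}\quad Az'=Az,\quad z'_F=z_F,\quad z'\ge0, \tag{14}$$

and, in case $\mu=0$, is the least 2-norm solution of (14).

Solvability of (1) gives $ca\ge0$ whenever $Aa=0$ and $a\ge0$. Consequently any feasible choice of the values $Az$ and $z_F$ determines exactly one $F$-optimal vector.

The next lemma is a version of the standard exchange argument of [Cook et al, 1986] and [Hochbaum & Shanthikumar, 1990].

**Lemma 7** *Let $z$ and $z'$ be $F$-optimal for the same $\mu$, and let $A(z'-z)=Aw$. Then*
$$\|z'-z\|_\infty\le2\kappa\big(\|w\|_1+\|z'_F-z_F\|_1\big).$$

**Proof**
Put $D=z'-z$ and decompose $D-w$ conformally into circuits. We claim that the support of each such circuit $g$ contains an index $j$ with $j\in F$ or $D_jg_j\le0$.

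Suppose not. Then $g_F=0$ and $Dg>0$. For small $s>0$, the vectors $z+sg$ and $z'-sg$ lie componentwise between $z$ and $z'$, so they are feasible for the respective problems (14). Optimality gives
$$(c+\mu z)g\ge0\ge(c+\mu z')g.$$
If $\mu>0$, this yields $Dg\le0$. If $\mu=0$, then $cg=0$, and the least norm property gives $zg\ge0\ge z'g$. Again $Dg\le0$. This contradiction proves the claim.

Choose one such index for each circuit, and let $I$ be the set of chosen indices. If $j\in I\setminus F$, then $(D_j-w_j)g_j>0\ge D_jg_j$, so $|D_j-w_j|\le|w_j|$. If $j\in F$, then $|D_j-w_j|\le|w_j|+|D_j|$. By conformity and the definition of $\kappa$,
$$\|D-w\|_\infty\le\kappa\sum_{j\in I}|D_j-w_j|\le\kappa\big(\|w\|_1+\|D_F\|_1\big).$$
Adding $\|w\|_\infty$ finishes the proof. □

Apply Lemma 7 with $\mu=0$, $F=\emptyset$, $z=0$, $z'=\bar x$ and $w=A^T(AA^T)^{-1}b$. Since $w$ is the shortest solution of $Aw=b$, we obtain

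$$R\le\|\bar x\|\le2n\kappa R. \tag{15}$$

**Lemma 8** *If $\eta\le1/(10n\kappa)$, the stage does not trigger the safeguard, and Step 3 ends with $\|x-\bar x\|\le\eta R$.*

**Proof**
By (15), $\|\sigma\bar x\|\le0.2$.

We first record an inequality. Let $(p,v)$ be centered for $(B,th)$. Let $z\ge0$ satisfy $Bz=Bp$ and $t\,h(z-p)\le\frac12\|p\|^2$. From $(p-z)(p-v+th)=0$ we get
$$vz+\|p\|^2=vp+pz+t\,h(z-p).$$
Since $pz\le\frac14\|p\|^2+\|z\|^2$, it follows that

$$vz+\frac14\|p\|^2\le vp+\|z\|^2. \tag{16}$$

*Step 1.* By (9), $0.88\eta^5\le p_{n+1}\le1$ throughout. Put
$$z=(1-p_{n+1})(\sigma\bar x,0)+p_{n+1}e.$$
Then $Bz=Bp$, $hz=hp$, $z\ge p_{n+1}e$ and $\|z\|^2\le n+1$. The right side of (16) is at most $2.01(n+1)\le3.1n$. Thus $\|p\|\le4\sqrt n$ and $\|v\|_\infty\le4n\eta^{-5}\le\eta^{-6}$, so the safeguard is not triggered.

*Step 2.* Write $y_J=p$ as before, and let $F$ be the frozen set. Let $z$ be the $F$-optimal vector with $Az=Ay$ and $z_F=y_F$. It changes only when a variable is frozen. Freezing the variables one at a time, we prove by induction that

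$$\|z-\sigma\bar x\|_\infty\le(2+4|F|)\,n\kappa\eta^5. \tag{17}$$

Initially $F=\emptyset$, and $\sigma\bar x$ is $F$-optimal because $\epsilon_{min}\le\bar\epsilon$. We have $A(z-\sigma\bar x)=Aw$ with $w=\lambda(e-\sigma\bar x)$, and $\|w\|_1\le n\eta^5$. Lemma 7 gives (17).

As long as (17) holds,

$$\|z-\sigma\bar x\|\le5n^{5/2}\kappa\eta^5\le0.005\,\eta^2, \tag{18}$$

and so $\|z\|\le1$. Since $y$ is feasible for (14) and $t\mu\le1$, we have $t\,c_J(z_J-p)\le\frac12\|p\|^2$. Then (16), applied to $z_J$, gives

$$vz_J+\frac14\|p\|^2\le1.01n+1\le1.51\,n. \tag{19}$$

Suppose that $j$ is about to be frozen. Then $v_j\ge0.99\eta^{-5}$, so (19) gives $z_j\le2n\eta^5$. Hence $|z_j-y_j|\le2n\eta^5$. The old $z$ is also $(F\cup\{j\})$-optimal. By Lemma 7 with $w=0$, the new $z$ differs from it by at most $4n\kappa\eta^5$ in each component. This completes the induction.

By (19), $\|p\|\le4\sqrt n$ throughout Step 2. Before each advance we have $p\ge\eta^5e$, so afterwards $\|v\|_\infty\le1.1\cdot1.01\,\eta^{-5}\le\eta^{-6}$. Again the safeguard is not triggered.

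*Step 3.* Let $z$, $t$ and $J$ have their final values from Step 2. Then $z_J$ solves
$$\min_a\ t\,c_Ja+\frac12\|a\|^2\quad\text{s.t.}\quad A_Ja=A_Jz_J,\ a\ge0.$$
If $t\mu=1$, this is (14). Otherwise $c_Ja$ is constant on the feasible set, and both problems select its shortest point.

So there is a multiplier $v^*\ge0$ with $v^*z_J=0$ and $z_J-v^*+tc_J\in\operatorname{range}A_J^T$. At the end of Step 3 we have $p-Sz_J\in\ker A_J$ and $q=Stc_J$. Therefore
$$\|p-Sz_J\|^2=(p-Sz_J)(v-Sv^*)\le pv\le1.01\,n.$$
It follows that $\|y-z\|\le\sqrt{1.01n}\,\eta^3\le0.08\,\eta^2$. Together with (18), this gives
$$(1-\lambda)\sigma\|x-\bar x\|=\|y-\sigma\bar x-\lambda(e-\sigma\bar x)\|\le0.085\,\eta^2+\sqrt n\,\eta^5\le0.1\,\eta^2.$$
Since $\sigma=\eta/R$ and $\lambda\le\eta^5$, the lemma follows. □

We can now prove the main result. Let $\xi\in(0,1]$ be the smallest positive component of $\bar x/\|\bar x\|$.

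**Theorem 9** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold. For $0<\delta\le1$ put $\Lambda=\log(n\kappa/\delta)$ and*
$$N(\delta):=C\sqrt{n\Lambda\,\min\{(n-m)\Lambda,\ \Lambda+L\}}.$$
*In exact arithmetic, the iterates of IDLNF satisfy $Ax^i=b$ and*

1. $\|x^i-\bar x\|\le\delta\|\bar x\|$ *for all* $i\ge N(\delta)$;
2. $x^i=\bar x$ *for all* $i\ge N(\xi)$.

**Proof**
Consider the first stage with $\eta\le\delta/(10n\kappa)$. It has $\ell\le2\log(10n\kappa/\delta)=O(\Lambda)$. From one stage to the next $\ell$ doubles, so the bound of Lemma 6 grows by a factor of at least $\sqrt2$. Summing a geometric series, we see that for a suitable $C$ this stage ends within $N(\delta)$ Newton steps.

Lemma 8 applies to this stage and to all later ones. Step 4 moves $x$ by at most $\eta R$. Each of these stages therefore ends with
$$\|x-\bar x\|\le2\eta R\le\delta\|\bar x\|.$$

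Now take $\delta=\xi$. In these stages every positive component of $\bar x$ exceeds $2\eta R$, so the set $K$ of Step 4 is the support of $\bar x$. If $g\in\ker A$ is supported in $K$, then $\bar x\pm sg$ is feasible for small $s$. This gives first $cg=0$ and then $\bar xg=0$. Hence $\bar x_K$ is the least 2-norm solution of $A_Kw=b$. Step 4 computes $\bar x$, and accepts it by Lemma 8. □

**Corollary 10** *Under the hypotheses of Theorem 9,*

$$\|x^i-\bar x\|\le n\kappa\|\bar x\|\exp\Big(-\frac i{C\sqrt{n(n-m)}}\Big)\quad\text{for }\ i\ge C\sqrt{n(n-m)}\,\log(n\kappa), \tag{20}$$

$$\|x^i-\bar x\|\le n\kappa\|\bar x\|\exp\Big(-\frac i{C\sqrt{2n}}\Big)\quad\text{for }\ i\ge C\sqrt{2n}\,\max\{L,\log(n\kappa)\}. \tag{21}$$

**Proof**
In Theorem 9 choose $\delta$ so that $\Lambda=i/(C\sqrt{n(n-m)})$ for (20), and $\Lambda=i/(C\sqrt{2n})\ge L$ for (21). □

**Remark 11** *Both estimates have the form of [Setiono, 1990, Theorem 16]. In (20), the ratio, the starting index and the constant in the relative error depend on $A$ alone. Estimate (21) shows that the same sequence retains the ratio $1-\Omega(1/\sqrt n)$.*

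**Remark 12** *The algorithm never uses $\kappa$, $L$ or $\xi$. If an upper bound $\hat\kappa\ge\kappa$ is available, one may stop with relative error at most $\delta$ after the first stage with $\eta\le\delta/(10n\hat\kappa)$.*

## 4 Integer data

**Corollary 13** *Let Assumption 1 hold, and let $A$ and $b$ be integer with total binary encoding length $L_1$.*

1. *For every real $c$, IDLNF reaches $\bar x$ exactly in $O(\sqrt{n(n-m)}\,L_1)$ Newton steps.*
2. *If $c$ is integer and $(A,b,c)$ has encoding length $L_2$, it does so in $O(\sqrt{nL_1L_2})$ Newton steps.*

**Proof**
We have $n\le L_1$, and all subdeterminants of $[A,b]$ are at most $M=2^{L_1}$ in absolute value. Every circuit has a multiple whose nonzero components are subdeterminants up to sign. Hence $\kappa\le M$. For integer $c$ we also get $\omega\ge1/(\sqrt nM)$, so that $L=O(L_2)$. Comparison with an optimal vertex gives $\|\bar x\|\le\sqrt nM$.

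Let $K$ be the support of $\bar x$. Let $\hat Aw=\hat b$ be a maximal independent subsystem of $A_Kw=b$. By the proof of Theorem 9,
$$\bar x_K=\hat A^T(\hat A\hat A^T)^{-1}\hat b.$$
By the Cauchy–Binet formula, every positive component of $\bar x$ is therefore at least $1/\det(\hat A\hat A^T)\ge2^{-n}M^{-2}$. Thus $\log(n\kappa/\xi)=O(L_1)$, and both claims follow from Theorem 9. □

**Remark 14** *For a totally unimodular matrix, as in network flow problems, $\kappa=1$. Relative error $\delta$ is then reached in $O(n\log(n/\delta))$ Newton steps for arbitrary real $b$ and $c$ for which (1) is solvable. If the costs are integers of absolute value at most $U\ge1$, the count is also $O\big(\sqrt{n\log(n/\delta)\log(nU/\delta)}\big)$.*

## 5 Summary

Adaptive parameter updates and the freezing of small variables give the interior dual Newton iteration a linear rate that is uniform over all costs and right-hand sides for which the program is solvable. Relative error $\delta$ takes $O(n\log(n\kappa/\delta))$ Newton steps from an explicit starting point. Below this ceiling, the bound grows only as the square root of the logarithmic range of the costs. The analysis assumes exact arithmetic, its constants have not been optimized, and no computational tests are reported.
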